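\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{question}{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\AUROC}{\mathrm{AUROC}}
\newcommand{\AUPRC}{\mathrm{AUPRC}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\tol}{\mathrm{tol}_\eps}
\newcommand{\err}{\mathrm{err}_\eps}
\newcommand{\E}{\mathbb{E}}

\title{An Optimal Evaluation Metric under Class Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It has long been disputed whether classifiers for rare events should be compared by AUROC or by AUPRC. We ask which metric is best among \emph{all} functions of scores and labels, and we answer this up to universal constants. We judge a metric by its tolerance: the smallest advantage for which it will overlook a loss of $\eps$ recall in some deployment. At prevalence $\pi$, the best possible tolerance has order $\eps^{3/2}/\log(1/\pi)$, and an explicit metric attains it. The same metric ranks a dominating model first using order $\log^2(1/\pi)/\eps^3$ positive test examples, and no metric can do so with fewer. Both AUROC and AUPRC are exponentially worse as functions of $\log(1/\pi)$: their tolerance is $O(\pi\eps^2)$, and they need $\Omega(\pi^{-2}\eps^{-4})$ positives. Every proper scoring rule is also suboptimal, even for balanced classes. We extend the optimal rates to any number of subpopulations, without assuming calibration. Finally, we find an exact threshold for reporting several metrics: some list of $k$ monotone metrics keeps its tolerance bounded away from zero as $\pi\to0$ if and only if $(k+1)\eps\ge1$.
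\end{abstract}

\section{Introduction}

Classifiers for rare events are usually compared before anyone knows how they will be used. One hospital can follow up a handful of alerts, another can screen a tenth of its patients, and a benchmark must give each model one number that serves both. A common recommendation is to use the area under the precision-recall curve (AUPRC) in place of the area under the ROC curve (AUROC). McDermott et al.~\cite{mcd} showed that class imbalance does not justify this advice and that AUPRC can favor high-prevalence subpopulations. They recommend AUROC when the deployment is unknown. Behind this dispute lies a question that no comparison of two metrics can settle.

\begin{question}\label{q}
Among all ways of assigning a number to a classifier, which one most reliably reflects its performance across deployments when positives are rare? How reliable can any such number be?
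\end{question}

We measure reliability in two ways. With unlimited data, a metric should prefer a model that is better by $\eps$ in some deployment and only slightly worse in the others. Its \emph{tolerance} is how large that slight loss may be. With finite data, a metric should at least prefer a model that is better by $\eps$ in some deployment and worse in none. We count the positive test examples it needs to do so. Write $\pi$ for the prevalence and $\ell=\log(1+1/\pi)$. Our answer to Question~\ref{q} has four parts.

\textbf{1) One explicit metric is optimal on both measures} (Theorems~\ref{t:pop} and~\ref{t:fin}). It has tolerance of order $\eps^{3/2}/\ell$ and needs order $\ell^2/\eps^3$ positives. The matching impossibility results cover every metric, with no assumption of linearity, continuity or monotonicity.

\textbf{2) AUROC and AUPRC are both far from optimal, by almost the same amount} (Theorem~\ref{t:std}). Their tolerances are at most proportional to $\pi$, and reporting both improves this to at most $\sqrt\pi$. No proper scoring rule is optimal either.

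\textbf{3) The cost of protecting every subpopulation is additive} (Theorem~\ref{t:grp}). With subpopulation prevalences $\pi_a$, the optimal tolerance has order $\eps^{3/2}/\sum_a\log(1+1/\pi_a)$.

\textbf{4) Removing the dependence on prevalence takes exactly $\lceil1/\eps\rceil-1$ monotone metrics} (Theorem~\ref{t:many}). With fewer, the tolerance tends to zero with $\pi$. With that many, no gain of $\eps$ is ever missed.

\section{Theoretical Analyses}

Throughout, $0<\pi\le1/2$ and $B=1/\pi$. The letters $c,C,\eps_0$ denote positive universal constants. Theorems~\ref{t:pop}--\ref{t:grp} assume $0<\eps\le\eps_0$. Further notation is in Appendix~\ref{a:not}.

\subsection{Deployments and the tolerance of a metric}

We identify a model $f$ with the joint law of its real score $s$ and the label $y$, where $P(y=1)=\pi$. Flagging the examples with $s\ge\tau$, for $\tau\in[-\infty,\infty]$, gives recall $\TPR(\tau)$ and \emph{workload}
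\[
v(\tau)=P(s\ge\tau)/\pi=\TPR(\tau)+(B-1)\FPR(\tau).
\]
The workload is the number of flags raised per positive in the population. There are two standard kinds of deployment.
\begin{itemize}
\item A user with a \emph{budget} $v\in[0,B]$ obtains recall $R_f(v)$. Here $R_f$ is the least concave majorant of the points $(v(\tau),\TPR(\tau))$, since the user may randomize between thresholds.
\item A user who earns $1$ per positive found and pays a \emph{cost} $t\in[0,1]$ per flag obtains value $V_f(t)=\sup_\tau\{\TPR(\tau)-t\,v(\tau)\}$.
\end{itemize}
By convex duality, both kinds give the same largest advantage of $f$ over $g$:
\begin{equation}\label{e:delta}
\Delta(f,g)=\max_{v}\{R_f(v)-R_g(v)\}=\max_t\{V_f(t)-V_g(t)\}\ge0.
\end{equation}
We say that $f$ \emph{dominates} $g$ if $\Delta(g,f)=0$.

\begin{definition}
A \emph{metric} is any real-valued function of a model, with larger values preferred. It may depend on $\pi$ and $\eps$. The \emph{tolerance} of a list of metrics is
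\[
\tol(M_1,\dots,M_k)=\inf\{\Delta(g,f):\ \Delta(f,g)\ge\eps\ \text{ and }\ M_j(g)\ge M_j(f)\text{ for all }j\},
\]
where $\inf\emptyset=\infty$.
\end{definition}

A metric with small tolerance will give up $\eps$ in one deployment for a model that is scarcely better in any. The definition uses only the ranking that a metric induces, so rescaling the metric has no effect on it.

\subsection{Averaging over both budgets and costs gives an optimal metric}

Our metric is
\begin{equation}\label{e:lam}
\Lambda(f)=\int_0^{1/\pi}\frac{R_f(v)}{1+v}\,dv+\int_0^1\frac{V_f(t)}{\pi+t}\,dt .
\end{equation}
Each weight has total mass $\ell$, spread evenly over orders of magnitude. There are no tuning parameters. On a test set $R_f$ and $V_f$ are piecewise linear, so $\Lambda$ has a closed form after one sort and one convex hull computation.

\begin{theorem}\label{t:pop}
For all models $f$ and $g$,
\begin{equation}\label{e:main}
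\Lambda(f)-\Lambda(g)\ \ge\ \tfrac12\Delta(f,g)^{3/2}-2\ell\,\Delta(g,f).
\end{equation}
Hence $\tol(\Lambda)\ge\eps^{3/2}/(4\ell)$. Conversely, every metric $M$ satisfies $\tol(M)\le C\eps^{3/2}/\ell$, even if only calibrated models are compared.
\end{theorem}

The proof is in Appendix~\ref{a:pop}. An improvement of height $\eps$ opens a triangle between the two recall curves and another between the two value curves. Either triangle can be thin, but the product of their areas is always $\eps^3/4$. This is why $\Lambda$ has two terms.

For the converse, we build a cycle of about $\ell\eps^{-3/2}$ models. Each gains $\eps$ over its predecessor in some deployment and loses at most $C\eps^{3/2}/\ell$ in any. No number can increase all the way around a cycle.

\subsection{The same metric needs the fewest test examples}

A test set consists of $m$ positives and $m(B-1)$ negatives, drawn independently from the two class-conditional distributions. We assume $m(B-1)$ is an integer. An \emph{empirical metric} $T$ is any real measurable function of one model's labeled test scores. Its error is
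\[
\err(T)=\sup\{P(T(f)\le T(g)):\ f\text{ dominates }g,\ \Delta(f,g)\ge\eps\}.
\]
Both models are scored on the same test set, and their scores may be dependent in any way. A hat denotes evaluation on the empirical law.

\begin{theorem}\label{t:fin}
For every $m$ and every empirical metric $T$,
\[
\err(\widehat\Lambda)\le12\,e^{-c\,m\eps^3/\ell^2}
\qquad\text{and}\qquad
\err(T)\ge\tfrac18\,e^{-C\,m\eps^3/\ell^2}.
\]
Thus, for $\delta\le1/16$, error $\delta$ requires $\Theta(\ell^2\eps^{-3}\log(1/\delta))$ positives. In contrast, the head-to-head rule that prefers $f$ when $\widehat\Delta(f,g)>\widehat\Delta(g,f)$ fails on such pairs with probability at most $12e^{-cm\eps^2}$.
\end{theorem}

The proof is in Appendix~\ref{a:fin}. The lower bound uses the same cycle, whose small losses are arranged to be statistically undetectable. The last statement shows where the difficulty comes from. \emph{Two models can be compared with a number of positives that does not depend on prevalence. The extra factor $\ell^2/\eps$ is the cost of giving each model its own number.}

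\subsection{AUROC, AUPRC and proper scoring rules are all suboptimal}

In part (a) below, we restrict the tolerance to models with concave ROC curves, with ties broken at random. This class contains all calibrated models, and the restriction can only increase the tolerance.

\begin{theorem}\label{t:std}
Assume $\pi\le1/8$ in parts (a) and (b).
\begin{enumerate}
\item[(a)] We have
\[
\tol(\AUROC)=\Theta(\pi\eps^2),\quad
\tol(\AUPRC)=\Theta\Big(\frac{\pi\eps^2}{\log(1/(\pi\eps))}\Big),\quad
\tol(\AUROC,\AUPRC)\le C\sqrt\pi\,\eps^2 .
\]
\item[(b)] If $T$ is the empirical AUROC or the average precision, then
\[
\err(T)\ge\tfrac12-C(m\pi^2\eps^4)^{1/4}-Cm^{-1/2}.
\]
In particular, error at most $1/16$ requires $m\ge c\pi^{-2}\eps^{-4}$.
\item[(c)] Suppose that, on calibrated models, $M$ is an affine function of $R_f$ or an affine function of $V_f$. Then $\tol(M)\le C\eps^2/\ell$.
\end{enumerate}
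\end{theorem}

The proof is in Appendix~\ref{a:std}. Roughly, AUROC gives weight $\pi v$ to budgets of order $v\ge1$, and AUPRC gives them weight $1/v$. So AUROC neglects small budgets, AUPRC neglects large ones, and both neglect budgets near $\pi^{-1/2}$.

Part (c) covers every weighted area under the recall curve. It also covers every proper scoring rule with finite expected value, including the Brier score and log loss. Indeed, a calibrated model has $V_f(t)=\E(s-t)_+/\pi$, which determines the law of $s$ and is affine in it. In particular, neither term of $\Lambda$ is optimal alone.

\subsection{The optimal metric for several subpopulations is a sum}

Suppose the population is divided into groups $a=1,\dots,G$ with prevalences $\pi_a\le1/2$. Define $\ell_a$, $\Delta_a$ and $\Lambda_a$ within group $a$. A deployment may now concern any one group, so we replace $\Delta$ by $\max_a\Delta_a$ in the definitions of dominance, tolerance and error. Metrics may use group membership. The test set is a union of independent test sets as above, with $m_a$ positives from group $a$.

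\begin{theorem}\label{t:grp}
Let $L=\sum_a\ell_a$ and $\sigma=\sum_a\ell_a^2/m_a$. For every metric $M$ and every empirical metric $T$,
\begin{align*}
\tol\Big(\sum_a\Lambda_a\Big)&\ge\frac{\eps^{3/2}}{4L}, & \tol(M)&\le \frac{C\eps^{3/2}}{L},\\
\err\Big(\sum_a\widehat\Lambda_a\Big)&\le2\cdot7^Ge^{-c\eps^3/\sigma}, & \err(T)&\ge\tfrac18e^{-C\eps^3/\sigma}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{a:grp}. The guarantee is the same for every group, whatever its size, prevalence or difficulty. It needs neither calibration nor a restriction to two groups, both of which are listed as limitations in~\cite{mcd}.

\subsection{Reporting several metrics has an exact threshold}

Call a metric \emph{monotone} if $M(f)\ge M(g)$ whenever $f$ and $g$ are calibrated and $f$ dominates $g$. AUROC, AUPRC, proper scoring rules and $\Lambda$ are all monotone.

\begin{theorem}\label{t:many}
Fix $\eps\in(0,1)$ and $k\ge1$.
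\begin{enumerate}
\item[(a)] Suppose $(k+1)\eps\ge1$. Let $-M_j(f)$ be the budget at which $f$ reaches recall $j/(k+1)$. These metrics are monotone, and $\tol(M_1,\dots,M_k)=\infty$ for every $\pi$.
\item[(b)] Suppose $(k+1)\eps<1$. Then the supremum of $\tol(M_1,\dots,M_k)$ over all lists of $k$ monotone metrics tends to $0$ as $\pi\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:many}. By Ramsey's theorem, at low prevalence there is a rich family of models on which each metric defers to a single recall level. Any $k$ levels leave a gap of width about $1/(k+1)$, and a gain can be hidden there.

\section{Worked Examples}

The failures in Theorem~\ref{t:std} are already large at $\pi=10^{-3}$. Let $K_b(v)=\min(v/b,1)$. The values below follow from formula~\eqref{e:areas} in Appendix~\ref{a:std}.

\begin{center}
\begin{tabular}{llll}
\toprule
Model & Recall curve & Metric & Recall in one deployment\\
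\midrule
$f_1$ & $0.5K_1+0.5K_{1000}$ & AUROC $0.7500$ & $50\%$ when flagging $0.1\%$\\
$g_1$ & $0.505K_{10}+0.495K_{1000}$ & AUROC $0.7502$ & $5\%$ when flagging $0.1\%$\\
\midrule
$f_2$ & $0.5K_1+0.5K_{100}$ & AUPRC $0.269$ & $100\%$ when flagging $10\%$\\
$g_2$ & $0.52K_1+0.48K_{1000}$ & AUPRC $0.273$ & $57\%$ when flagging $10\%$\\
\bottomrule
\end{tabular}
\end{center}

AUROC prefers $g_1$, which loses $45$ points of recall at one budget and gains at most $0.5$ points at any. AUPRC prefers $g_2$, which loses $43$ points and gains at most $1.6$.

\section{Which Metric Should One Use?}

\paragraph{For a known budget or cost, evaluate it directly:} The quantity of interest is then $R_f(v)$ or $V_f(t)$, and no summary is needed.

\paragraph{For one number and an unknown deployment, use $\Lambda$:} Its worst-case guarantees can be improved only by constant factors. If subpopulations must each be protected, add up their values of $\Lambda$.

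\paragraph{For a decision between two models, compare their curves:} The two advantages $\widehat\Delta(f,g)$ and $\widehat\Delta(g,f)$ detect dominance with fewer positives, in the worst case, than any leaderboard score.

\section{Literature Review: Earlier Approaches to Question~\ref{q}}

The comparison of ROC and precision-recall analysis goes back to~\cite{davis,saito}, and \cite{mcd} traces how it came to be overgeneralized. Our deployment model is standard. Convex hulls of ROC curves, their duality with cost curves, and dominance across all costs are developed in~\cite{provost,drummond,ehm}. Schervish~\cite{schervish} represents proper scoring rules as averages over costs, and \cite{hand,flores} use such averages to interpret and criticize AUROC. Flores et al.~\cite{flores} also organize metrics by the distinction between budgets and costs. Scoring rules have been optimized within the class of proper rules~\cite{li,sharma}. We know of no earlier bound on tolerance or test-set size that holds over all metrics.

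Each term of $\Lambda$ has a precedent. The first is close to the logarithmic ROC areas used in virtual screening~\cite{clark}. The second is close to a clipped log loss~\cite{flores} computed after monotone recalibration. What is new is their combination, inequality~\eqref{e:main}, and its optimality.

Arrow's theorem and Condorcet cycles have been applied to benchmarks with several tasks or criteria~\cite{zhang,gordienko}. Our cycle is a quantitative relative within a single binary task. Omniprediction and panprediction~\cite{gopalan,pan} construct one predictor that serves many deployments, whereas we rank given models.

Several ideas in the proofs come from elsewhere. Placing $\eps^{-1/2}$ caps on a convex curve is classical in metric entropy~\cite{dudley}. Tracking area together with a dual quantity is in the spirit of~\cite{leme}. Lemma~\ref{l:dict} is a form of the positional dictatorship theorem~\cite{gevers,roberts}, and the use of Ramsey's theorem to make orderings lexicographic is also classical~\cite{fishburn}. We prove the versions we need.

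\section{Limitations and Future Works}

Our results concern the worst case over models and deployments, and we ran no experiments. On a narrow family of models, AUROC or AUPRC may be adequate. The finite-sample lower bounds use pairs whose scores are independent given the label, and strongly correlated models can be easier to separate. The tolerance bounds are unaffected by such correlation. Since users are assumed to tune their thresholds, $\Lambda$ measures discrimination and does not assess calibration.

The constants, including $\eps_0$, are not optimized, and we do not claim that $\Lambda$ is the only metric of optimal order. Theorem~\ref{t:grp} determines the order of the error exponent but leaves a prefactor $7^G$. The convergence proved in Theorem~\ref{t:many}(b) is extremely slow, and its true rate for $k\ge2$ is open.

\section{Conclusion}

When the deployment is unknown, neither AUROC nor AUPRC is a reliable summary of a classifier for rare events. Every single number loses some reliability as positives become rarer, but the unavoidable loss is only logarithmic. Averaging over all orders of magnitude of both budgets and costs attains this limit, with unlimited data and on finite test sets.

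\appendix

\section{Notation}\label{a:not}

A \emph{curve} is a concave, nondecreasing, $1$-Lipschitz function $R$ on $[0,B]$ with $R(0)=0$ and $R(B)=1$. Every curve satisfies $\pi v\le R(v)\le\min(v,1)$, and convex combinations of curves are curves. Each $R_f$ is a curve, because the points defining it include $(0,0)$ and $(B,1)$ and lie below $\min(v,1)$. Convex duality gives
\[
V_f(t)=\max_{v\in[0,B]}\{R_f(v)-tv\},\qquad R_f(v)=\min_{t\in[0,1]}\{V_f(t)+tv\}.
\]
So $R_f\le R_g+\eta$ if and only if $V_f\le V_g+\eta$, which proves~\eqref{e:delta}.

Every curve $R$ comes from a model. Draw a \emph{position} $z$ uniformly from $[0,B]$ and let $P(y=1\mid z)=R'(z)$. The \emph{calibrated model} of $R$ has score $R'(z)$, and the \emph{position model} has score $1-\pi z$. Both have recall curve $R$. Positions of positives have density $R'$, and positions of negatives have density $(1-R')/(B-1)$. When we apply a population metric to a curve, we mean its calibrated model.

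For $1\le b\le B$, let $K_b(v)=\min(v/b,1)$. Given a small $\gamma>0$ with $b(1+\gamma)\le B$, let $K_b^-$ be $K_b$ with its graph over $[b(1-\gamma),b(1+\gamma)]$ replaced by the chord. Both are curves. Their difference is a triangle of height $\gamma/2$ over that interval.

\section{Proof of Theorem~\ref{t:pop}}\label{a:pop}

\subsection{The inequality}

\begin{lemma}\label{l:tri}
Suppose $R_f\ge R_g$ and $e=\Delta(f,g)>0$. There are $0<w\le v_0\le B$ and $t_1$, with $e/w\le t_1\le\min(1,1/v_0)$, such that
\[
\int_0^{v_0}(R_f-R_g)\,dv\ge\frac{ew}2,\qquad \int_0^{t_1}(V_f-V_g)\,dt\ge\frac{e^2}{2w}.
\]
\end{lemma}

\begin{proof}
Choose $t_0$ with $V_f(t_0)-V_g(t_0)=e$, and $v_0$ with $R_f(v_0)=V_f(t_0)+t_0v_0$. The line $\psi(v)=V_g(t_0)+t_0v$ lies above $R_g$. Since $R_f(0)\le\psi(0)$ and $R_f(v_0)=\psi(v_0)+e$, there is $v_1\in[0,v_0)$ with $R_f(v_1)=\psi(v_1)$. Put $w=v_0-v_1$. The chord of $R_f$ over $[v_1,v_0]$ has slope $t_1=t_0+e/w$. By concavity, $t_1\le R_f(v_0)/v_0\le\min(1,1/v_0)$.

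On $[v_1,v_0]$ we have $R_f-R_g\ge R_f-\psi$. The right side is concave with endpoint values $0$ and $e$, which gives the first bound.

Now let $t\in[t_0,t_1]$. For $v\ge v_1$ we have $R_g(v)\le\psi(v_1)+t_0(v-v_1)$. For $v\le v_1$, concavity gives $R_g(v)\le R_f(v)\le\psi(v_1)+t_1(v-v_1)$. Together these imply $V_g(t)\le\psi(v_1)-tv_1$. Also $V_f(t)\ge\psi(v_0)+e-tv_0$. Thus $V_f(t)-V_g(t)\ge e-(t-t_0)w$. Integrating over $[t_0,t_1]$ gives the second bound.
\end{proof}

In the setting of Lemma~\ref{l:tri}, $(1+v_0)(\pi+t_1)=\pi+t_1+\pi v_0+v_0t_1\le4$. The AM--GM inequality then gives
\begin{equation}\label{e:dom}
\Lambda(f)-\Lambda(g)\ge\frac{ew}{2(1+v_0)}+\frac{e^2}{2w(\pi+t_1)}\ge\frac{e^{3/2}}2 .
\end{equation}

For general $f$ and $g$, let $h$ be the calibrated model of the least concave majorant of $\max(R_f,R_g)$. Then $V_h=\max(V_f,V_g)$. So $h$ dominates both models, and
\begin{equation}\label{e:hull}
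\Delta(h,g)=\Delta(f,g),\qquad \Delta(h,f)=\Delta(g,f).
\end{equation}
By~\eqref{e:dom}, $\Lambda(h)-\Lambda(g)\ge\frac12\Delta(f,g)^{3/2}$. Each weight in~\eqref{e:lam} has mass $\ell$, so $\Lambda(h)-\Lambda(f)\le2\ell\Delta(g,f)$. Subtracting proves~\eqref{e:main}, and the bound on $\tol(\Lambda)$ follows.

\subsection{The cycle}

\begin{lemma}\label{l:chain}
There are curves $A_0\le A_1\le\dots\le A_N$ with $\max(A_{j+1}-A_j)\ge8\eps$ for every $j$, where $N\ge c\,\ell\eps^{-3/2}$ and $N\ge1/\eps\ge8$.
\end{lemma}

\begin{proof}
Let $\phi(x)=(3x-x^2)/2$ on $[0,1]$, and let $\phi(x)=1$ for $x\ge1$. Put $\omega=8\sqrt\eps$ and $J=\lfloor1/(4\omega)\rfloor$. Choose $J$ nonoverlapping intervals of length $\omega$ in $[1/4,1/2]$.

For $0\le j<J$, obtain $\phi_j$ from $\phi$ as follows: on each of the first $j$ intervals, replace $\phi$ by the minimum of its tangents at the two endpoints. This preserves concavity and monotonicity. Since $\phi''=-1$, each replacement raises the function by a maximum of exactly $\omega^2/8=8\eps$.

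Let $\phi_J(x)=\phi((1+\omega^2)x)$. Then $\phi_J\ge\phi$ everywhere. Since $\phi'\ge1/2$ on $(0,1)$, we also have $\phi_J-\phi\ge\omega^2/8$ on $[1/4,1/2]$. Hence $\phi_0\le\dots\le\phi_J$, and each step gains at least $8\eps$ somewhere.

Let $I=\lfloor\log(2B/3)/\log(1+\omega^2)\rfloor$ and $b_i=B(1+\omega^2)^{-i}$, so that $b_I\ge3/2$. For $0\le i<I$, the functions $v\mapsto\phi_j(v/b_i)$ are curves, and $\phi_J(v/b_i)=\phi_0(v/b_{i+1})$. Joining these $I$ chains gives $N=IJ$ steps. For $B\ge2$ we have $\log(2B/3)\ge\ell/4$. So $N\ge c\ell\eps^{-3/2}$, which exceeds $1/\eps$ when $\eps_0$ is small.
\end{proof}

We now close this chain into a loop. Let $n=qN+j$ be an integer with $0\le j<N$. For real $x$ with $|x-n/N|\le1/4$, put $\theta=x-q\in[-1/4,5/4]$ and
\[
\Gamma(n,x)=\tfrac14\Big[A_j+\big(\tfrac32-\theta\big)A_N+\big(\tfrac12+\theta\big)A_0+K_B\Big].
\]
This is a convex combination of curves. Its slope in $v$ satisfies
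\begin{equation}\label{e:slope}
(A_0'+A_N')/16\le\Gamma'(n,x)\le7/8 .
\end{equation}
Whenever both sides are defined, substitution gives
\begin{align}
\Gamma(n+N,x+1)&=\Gamma(n,x),\label{e:per}\\
\Gamma(n+1,x)&=\Gamma(n,x)+(A_{j+1}-A_j)/4,\label{e:step}\\
\Gamma(n,x+\xi)&=\Gamma(n,x)-\xi(A_N-A_0)/4.\label{e:leak}
\end{align}
Identity~\eqref{e:step} includes the case $j=N-1$, where $\theta$ decreases by one.

Let $g_i=\Gamma(i,i/N)$. By~\eqref{e:per}, $g_N=g_0$, so for any metric $M$ there is $i<N$ with $M(g_i)\ge M(g_{i+1})$. By~\eqref{e:step} and~\eqref{e:leak},
\[
\Delta(g_{i+1},g_i)\ge2\eps-\frac1{4N}\ge\eps,\qquad \Delta(g_i,g_{i+1})\le\frac1{4N}.
\]
Thus $\tol(M)\le1/(4N)\le C\eps^{3/2}/\ell$. \qed

\section{Proof of Theorem~\ref{t:fin}}\label{a:fin}

\subsection{Upper bounds}

\begin{lemma}\label{l:conc}
For any model, $X=\|\widehat V-V\|_\infty=\|\widehat R-R\|_\infty$ satisfies $P(X>z)\le6e^{-mz^2/54}$ for all $z>0$.
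\end{lemma}

\begin{proof}
Since $X\le1$, we may assume $u=z/3\le1/3$. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}, $\sup_\tau|\widehat\TPR-\TPR|\le u$ except with probability $2e^{-2mu^2}$.

Let $n=m(B-1)$, and let $U(\alpha)$ count how many of $n$ independent uniform variables lie in $[0,\alpha]$. By the quantile transform, we may take the number of false positives at $\tau$ to be $U(\FPR(\tau))$. The process $U(\alpha)/\alpha$ is a reverse martingale, and $(U(\alpha)-n\alpha)/(1-\alpha)$ is a martingale~\cite{shorack}.

Put $\alpha_0=m/(2n)\le1/2$. The Chernoff bound for the event $|U(\alpha_0)-m/2|>um/2$ is $2e^{-mu^2/6}$. Apply Doob's inequality to the exponentials of the two martingales, each ending at $\alpha_0$. It shows that each of the following statements fails with probability at most that same bound:
\[
|U(\alpha)-n\alpha|\le un\alpha\ \text{ for all }\alpha\ge\alpha_0,\qquad
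|U(\alpha)-n\alpha|\le um\ \text{ for all }\alpha\le\alpha_0 .
\]
Write $q=(B-1)\FPR(\tau)$. The two statements give $|\widehat q-q|\le u\max(1,q)$ for all $\tau$.

Now $V(t)$ is the supremum over $\tau$ of $Y=(1-t)\TPR-tq$. On the events above, $|\widehat Y-Y|\le u(1+tq)$. If $Y\ge0$, then $tq\le1$. If $\widehat Y\ge0$, then $t\widehat q\le1$, and since $q\le\max(1,2\widehat q)$ we get $tq\le2$. Both suprema can be restricted to nonnegative values, because $\tau=\infty$ gives $0$. Hence $X\le3u=z$.
\end{proof}

Suppose $f$ dominates $g$ and $\Delta(f,g)\ge\eps$. Then $\Lambda(f)-\Lambda(g)\ge\eps^{3/2}/2$, while $|\widehat\Lambda-\Lambda|\le2\ell X$ for each model. So $\widehat\Lambda(f)>\widehat\Lambda(g)$ if both models have $X\le\eps^{3/2}/(9\ell)$. Similarly, if both have $X\le\eps/5$, then $\widehat\Delta(f,g)\ge3\eps/5>2\eps/5\ge\widehat\Delta(g,f)$. Lemma~\ref{l:conc} and a union bound give both upper bounds.

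\subsection{Lower bound}

\begin{lemma}\label{l:chi}
Let $P$ and $Q$ be the laws of the test scores of the position models of $\Gamma(n,x)$ and $\Gamma(n,x+\xi)$. Then $\E_P[(dQ/dP)^2]\le e^{128m\xi^2}$.
\end{lemma}

\begin{proof}
Let $p$ and $\tilde p$ be the slopes of the two curves. By~\eqref{e:slope} and~\eqref{e:leak}, $|\tilde p-p|\le4|\xi|p$ and $p/(1-p)\le7$. For one positive, the second moment of the likelihood ratio is $1+\int(\tilde p-p)^2/p\le1+16\xi^2$. For one negative, it is
\[
1+\frac1{B-1}\int\frac{(\tilde p-p)^2}{1-p}\le1+\frac{112\xi^2}{B-1}.
\]
Multiply over the $m$ positives and $m(B-1)$ negatives.
\end{proof}

Let $g_i$ and $f_i$ be the position models of $\Gamma(i,i/N)$ and $\Gamma(i+1,i/N)$. Realize them on one population, with independent positions given the label. The test labels are fixed, so $T(f_i)$ and $T(g_i)$ are independent. By~\eqref{e:step}, $f_i$ dominates $g_i$ and $\Delta(f_i,g_i)\ge\eps$.

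Let $\mu_i$ be the smallest median of $T(g_i)$. Since $\mu_N=\mu_0$, some $i<N$ has $\mu_{i+1}\le\mu_i$. By the Cauchy--Schwarz inequality and Lemma~\ref{l:chi},
\[
\tfrac14\le P(T(g_{i+1})\le\mu_i)^2\le e^{128m/N^2}\,P(T(f_i)\le\mu_i).
\]
Therefore
\[
P(T(f_i)\le T(g_i))\ge P(T(f_i)\le\mu_i)\,P(T(g_i)\ge\mu_i)\ge\tfrac18e^{-128m/N^2}.
\]
The bound on $N$ in Lemma~\ref{l:chain} completes the proof. \qed

\section{Proof of Theorem~\ref{t:std}}\label{a:std}

For a model with a concave ROC curve, workload $v$ gives false positive rate $(v-R(v))/(B-1)$ and precision $R(v)/v$. Integration, by parts for AUPRC, yields
\begin{equation}\label{e:areas}
\AUROC=\frac{\int_0^BR\,dv-1/2}{B-1},\qquad
\AUPRC=\frac\pi2+\frac12\int_0^B\frac{R^2}{v^2}\,dv .
\end{equation}

\paragraph{Part (a), lower bounds.}
Suppose $\Delta(f,g)\ge\eps$, put $\eta=\Delta(g,f)$, and take $h$ as in~\eqref{e:hull}. In Lemma~\ref{l:tri} we have $w\ge e\max(1,v_0)$. Applying the lemma to $h$ and $g$ therefore gives
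\[
\int_0^{v_0}(R_h-R_g)\,dv\ge\tfrac12\eps^2\max(1,v_0).
\]
By~\eqref{e:areas} and $R_h\ge R_g\ge\pi v$, each area is larger for $h$ than for $g$ by at least $\pi\eps^2/2$. On the other hand, $\AUROC(h)-\AUROC(f)\le2\eta$, and
\[
\AUPRC(h)-\AUPRC(f)\le\int_0^\infty\frac{\min(v,1)\min(v,\eta)}{v^2}\,dv=\eta\big(2+\log(1/\eta)\big).
\]
So $\AUROC(g)\ge\AUROC(f)$ forces $\eta\ge\pi\eps^2/4$. Likewise, $\AUPRC(g)\ge\AUPRC(f)$ forces $\eta\ge c\pi\eps^2/\log(1/(\pi\eps))$.

\paragraph{Part (a), upper bounds.}
Let $\gamma=12\eps$, $b\in[2,B/2]$ and $0<\eta\le\eps$. Define the curves
\[
F=\tfrac13(K_b+K_2+K_B),\qquad F^-=\tfrac13(K_b^-+K_2+K_B),\qquad F^+=\min\{v,\,F^-+\eta,\,1\}.
\]
The difference $F-F^-$ is a triangle over $W=[b(1-\gamma),b(1+\gamma)]$, with height $2\eps$ and area $b\gamma^2/6$. Also $0\le F^+-F^-\le\eta$, and $F^+-F^-=\eta$ on $[2\eta,B/2]$. Hence $\Delta(F,F^+)\ge\eps$ and $\Delta(F^+,F)\le\eta$.

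Using~\eqref{e:areas} and the bound $F^-(v)\ge v/6$ on $[0,2]$, we get
\begin{align*}
\AUROC(F)-\AUROC(F^-)&\le\pi b\gamma^2/5, & \AUROC(F^+)-\AUROC(F^-)&\ge\eta/2,\\
\AUPRC(F)-\AUPRC(F^-)&\le\gamma^2/(3b), & \AUPRC(F^+)-\AUPRC(F^-)&\ge\tfrac\eta6\log(1/\eta).
\end{align*}
Thus $F^+$ scores at least as well as $F$ in each of these cases:
\begin{itemize}
\item under AUROC, when $b=2$ and $\eta=\pi\gamma^2$;
\item under AUPRC, when $b=B/2$ and $\eta=x/\log(1/x)$ with $x=4\pi\gamma^2$;
\item under both, when $b=\sqrt B$ and $\eta=2\sqrt\pi\,\gamma^2$.
\end{itemize}
Each choice satisfies $\eta\le\eps$ when $\eps_0$ is small. This proves (a).

\paragraph{Part (b).}
Take $b=2$ for AUROC and $b=B/2$ for average precision. Let $f$ and $g$ be the position models of $F$ and $F^-$, independent given the label. Then $f$ dominates $g$ and $\Delta(f,g)=2\eps$.

Following~\cite{mcd}, we consider swaps of adjacent examples. Suppose the $j$th positive moves from rank $r+1$ to rank $r$, past a negative. The empirical AUROC and the average precision then increase by
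\begin{equation}\label{e:swap}
\frac1{m^2(B-1)}\qquad\text{and}\qquad\frac j{m\,r(r+1)},
\end{equation}
respectively.\footnote{The second increment need not decrease down the ranking, because $j$ grows with $r$. For the ranked labels $0,0,0,0,0,1,0,1$, the two possible swaps give $1/60$ and $1/56$. So we use the formula itself and not the ordering stated in~\cite[Theorem 2]{mcd}.}

\emph{The improvement is small.} The curves $F$ and $F^-$ agree outside the interior of $W$. Starting from the test positions of $f$, redraw those in $W$ from the class-conditional laws of $F^-$ restricted to $W$. This gives test scores $g'$ that are distributed as those of $g$ and independent of them.

The numbers $n_+$ and $n_-$ of positives and negatives in $W$ are independent. Since $F'(v)\le1/v$, we have $\E n_+\le3\gamma m$. Also $\E n_-\le2b\gamma m$. The worst and best orderings within $W$ differ by $n_+n_-$ swaps.

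For AUROC, \eqref{e:swap} gives $T(f)-T(g')\le Z:=n_+n_-/(m^2(B-1))$. For average precision, the number of examples ahead of $W$ has mean at least $mB/3$. It is therefore at least $mB/4$ except with probability $e^{-cm}$, and then $T(f)-T(g')\le Z:=16\pi^2n_+n_-/m^2$. In both cases $\E Z\le C\pi\eps^2$.

\emph{The noise is large.} Let $D=[B/2,B]$ for AUROC and $D=[0,2]$ for average precision. Split $D$ into four consecutive intervals $I_0,\dots,I_3$ of equal length. The curve $F^-$ is linear on $D$, so a positive falls in each with the same probability, which is at least $1/24$. For each positive in $I_1\cup I_3$, generate its position by drawing one uniform candidate in each interval and choosing between them with a fair coin. Condition on everything except the coins.

By Chernoff bounds, the following hold except with probability $Ce^{-cm}$:
\begin{itemize}
\item there are at least $cm$ coins;
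\item for AUROC, $I_2$ contains at least $cmB$ negatives;
\item for average precision, $I_0$ contains at least $cm$ positives, $I_2$ contains at least $cm$ negatives, and $D$ contains at most $3m$ examples.
\end{itemize}
By~\eqref{e:swap}, turning any coin from $I_3$ to $I_1$ then increases $T(g)$ by at least $c/m$, whatever the other coins show. So the coin vectors with $T(g)\in[a,a+z]$ contain no chain of more than $1+Cmz$ elements.

A family of subsets of an $n$-set with no chain of more than $r$ elements has at most $r\binom n{\lfloor n/2\rfloor}\le r2^n/\sqrt n$ members~\cite{erdos}. Hence, for all $a$ and all $z>0$,
\[
P(T(g)\in[a,a+z])\le C\big(z\sqrt m+m^{-1/2}\big).
\]

By symmetry, $P(T(g')\le T(g))\ge1/2$. Combining the estimates with Markov's inequality gives
\[
P(T(f)\le T(g))\ge P(T(g')+z\le T(g))-P(T(f)-T(g')>z)\ge\tfrac12-Cz\sqrt m-\frac C{\sqrt m}-\frac{C\pi\eps^2}z.
\]
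Taking $z=(\pi\eps^2/\sqrt m)^{1/2}$ proves the stated bound. The bound exceeds $1/4$ when $C'\le m\le c\pi^{-2}\eps^{-4}$, for a universal $C'$. When $m<C'$ and $\eps_0$ is small, Theorem~\ref{t:fin} already gives error above $1/16$.

\paragraph{Part (c).}
First let $M$ be affine in $R$. Put $\gamma=8\eps$ and $b_i=((1+\gamma)/(1-\gamma))^i$ for $0\le i<J$, where $J$ is maximal subject to $b_{J-1}(1+\gamma)\le B$. Then $J\ge\max(2,c\ell/\eps)$. The triangles $K_{b_i}-K_{b_i}^-$ have height $4\eps$ and do not overlap. Choose $j$ to minimize $M(K_{b_j})-M(K_{b_j}^-)$, and set
\[
R_1=\tfrac12K_{b_j}+\tfrac1{2J}\sum_iK^-_{b_i},\qquad
R_2=\tfrac12K^-_{b_j}+\tfrac1{2J}\sum_iK_{b_i}.
\]
A minimum is at most an average, so $M(R_1)\le M(R_2)$. Moreover, $\max(R_1-R_2)=2\eps(1-1/J)\ge\eps$ and $\max(R_2-R_1)\le2\eps/J\le C\eps^2/\ell$, as required.

Now let $M$ be affine in $V$. For any curve $R$, the function $V^R(t)=1-R(Bt)$ is convex, nonincreasing and $B$-Lipschitz, with $V^R(0)=1$ and $V^R(1)=0$. By duality, it is the value function of the curve $v\mapsto\min_t\{V^R(t)+tv\}$. Apply the previous construction to the affine map $R\mapsto-M(V^R)$, and take $V_f=V^{R_2}$ and $V_g=V^{R_1}$. Then $M(g)\ge M(f)$ and $V_f(t)-V_g(t)=(R_1-R_2)(Bt)$, so the same bound follows. \qed

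\section{Proof of Theorem~\ref{t:grp}}\label{a:grp}

\paragraph{Guarantees for the sum.}
Adding~\eqref{e:main} over the groups gives the tolerance bound.

For the error bound, let $X_a$ be the deviation of Lemma~\ref{l:conc} for one model in group $a$. These variables are independent, and integrating the tail bound gives $\E e^{m_aX_a^2/108}\le7$. By Cauchy--Schwarz,
\[
\Big|\sum_a(\widehat\Lambda_a-\Lambda_a)\Big|\le2\sum_a\ell_aX_a\le2\Big(\sigma\sum_am_aX_a^2\Big)^{1/2}.
\]
An error requires the left side to be at least $\eps^{3/2}/4$ for one of the two models. For that model, $\sum_am_aX_a^2\ge\eps^3/(64\sigma)$. Markov's inequality bounds the total probability by $2\cdot7^Ge^{-\eps^3/(6912\sigma)}$.

\paragraph{Bounds for arbitrary metrics.}
Let $\Gamma_a$ be the loop of Appendix~\ref{a:pop} for group $a$, with length $N_a$. We run all the loops together, with group $a$ making $r_a$ laps for positive integers $r_a$. Put
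\[
N=\sum_ar_aN_a,\qquad \xi_a=r_a/N,\qquad \lambda_a=N_a\xi_a .
\]
The weights $\lambda_a$ sum to one. By Tijdeman's theorem~\cite{tijdeman}, there is a sequence of groups in which the number $n_a(i)$ of occurrences of $a$ among the first $i$ terms satisfies $|n_a(i)-i\lambda_a|<1$, for all $a$ and $i$.

Let $g_i$ have curve $\Gamma_a(n_a(i),i\xi_a)$ in group $a$, and let $f_i$ have curve $\Gamma_a(n_a(i+1),i\xi_a)$. These are defined because $2/N_a\le1/4$. Since $n_a(N)=r_aN_a$, identity~\eqref{e:per} gives $g_N=g_0$. By~\eqref{e:step}, $f_i$ dominates $g_i$ and gains at least $2\eps$ in one group. Passing from $f_i$ to $g_{i+1}$ increases the second argument of each $\Gamma_a$ by $\xi_a$.

For the tolerance, take every $r_a=1$. The last paragraph of Appendix~\ref{a:pop} then gives $\tol(M)\le1/(4N)\le C\eps^{3/2}/L$.

For the error, take $r_a=N_a\prod_{a'\ne a}m_{a'}$ and use position models. Then
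\[
\sum_am_a\xi_a^2=\Big(\sum_aN_a^2/m_a\Big)^{-1}\le C\eps^3/\sigma.
\]
Multiplying Lemma~\ref{l:chi} over the groups bounds the second moment of the likelihood ratio of $g_{i+1}$ to $f_i$ by $e^{C\eps^3/\sigma}$. The median argument of Appendix~\ref{a:fin} now applies unchanged. \qed

\section{Proof of Theorem~\ref{t:many}}\label{a:many}

\paragraph{Part (a).}
A curve is strictly increasing until it reaches $1$. So each $M_j$ is well defined, and it is monotone. Suppose $R_f(v)-R_g(v)\ge1/(k+1)$ for some $v$. Then there is $j\in\{1,\dots,k\}$ with $R_g(v)\le j/(k+1)\le R_f(v)$, and at least one inequality is strict. Hence $-M_j(f)\le v\le-M_j(g)$, again with at least one strict inequality. Thus $M_j(f)>M_j(g)$, and the set defining the tolerance is empty.

\paragraph{Part (b).}
Fix an integer $d>k$. To each increasing $d$-tuple $s$ from $\{0,\dots,\lfloor\log_2B\rfloor\}$, associate the curve
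\[
R_s=\frac1d\sum_{i=1}^dK_{2^{s_i}} .
\]
Write $n_s(x)=|\{i:s_i\le x\}|$. Summing a geometric series gives
\begin{equation}\label{e:count}
n_s(\log_2v)\le d\,R_s(v)\le n_s(\log_2v)+2 .
\end{equation}

Color each $2d$-subset of $\{0,\dots,\lfloor\log_2B\rfloor\}$ as follows. For each $j$ and each ordered pair $s,s'$ of its $d$-subsets, identified by their places within it, record whether $M_j(R_s)\ge M_j(R_{s'})$. The number of colors depends only on $d$ and $k$. By Ramsey's theorem, once $B$ exceeds a bound depending only on $d$ and $k$, there is a set of $4d$ elements whose $2d$-subsets all have the same color. Let $H$ consist of its lowest $3d$ elements.

For $s,s'\subset H$, we can pad $s\cup s'$ to size $2d$ using the top $d$ elements. So whether $M_j(R_s)\ge M_j(R_{s'})$ depends only on how $s$ and $s'$ interleave, including which entries coincide. Use this pattern to define a relation $s\succeq_js'$ on all increasing $d$-tuples of real numbers. Any three tuples can be copied into $H$ by an order-preserving map. Hence $\succeq_j$ is complete and transitive. Monotonicity of $M_j$ gives $s\succeq_js'$ whenever $s\le s'$ coordinatewise.

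\begin{lemma}\label{l:dict}
For each $j$, there is an index $i_j$ such that $s_{i_j}<s'_{i_j}$ implies $s\succeq_js'$.
\end{lemma}

\begin{proof}
Suppose $\lambda>0$ and $\lambda\|z\|_\infty$ is less than half the smallest gap of $s$. Then the interleaving of $s$ and $s+\lambda z$ depends only on the signs of the entries of $z$. Call $z$ \emph{harmful} if $s\succeq_js+\lambda z$ for such $s$ and $\lambda$.

Let $z^{(i)}$ have entry $d$ in place $i$ and $-1$ elsewhere. These $d$ vectors sum to $(1,\dots,1)$. If none were harmful, small equal steps along $z^{(1)},\dots,z^{(d)}$ would each be a strict improvement. Then $s+\lambda(1,\dots,1)$ would be strictly preferred to $s$, contradicting monotonicity. So some $z^{(i)}$ is harmful, and we set $i_j=i$.

Any $z$ with $z_i>0$ is coordinatewise at least some vector with the signs of $z^{(i)}$. By monotonicity and transitivity, $z$ is harmful too. Finally, suppose $s_i<s'_i$. The segment from $s$ to $s'$ consists of increasing tuples whose gaps are bounded below. Divide it into short steps. Each step is harmful, so transitivity gives $s\succeq_js'$.
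\end{proof}

The indices $i_1,\dots,i_k$ miss some block $\{p+1,\dots,p+q\}\subset\{1,\dots,d\}$ with $q\ge(d-k)/(k+1)$. Let $s_i=i$ for all $i$. Outside the block, let $s'_i=i+1/3$. Inside it, choose
\[
p+\tfrac13<s'_{p+1}<\dots<s'_{p+q}<p+1 .
\]
By Lemma~\ref{l:dict}, $s\succeq_js'$ for every $j$. Since $s'_i<s_{i+1}$ for all $i<d$, we have $n_s\le n_{s'}+1$ everywhere. At $x=s'_{p+q}$ we have $n_{s'}(x)-n_s(x)=q$.

Copy $s$ and $s'$ into $H$ preserving order, which keeps all three properties. Let $g$ and $f$ be the calibrated models of $R_s$ and $R_{s'}$. Then $M_j(g)\ge M_j(f)$ for all $j$, and~\eqref{e:count} gives
\[
\Delta(g,f)\le\frac3d,\qquad \Delta(f,g)\ge\frac{q-2}d\ge\frac1{k+1}-\frac3d .
\]
Since $\eps<1/(k+1)$, the last quantity is at least $\eps$ for all large $d$. For each such $d$, every list of $k$ monotone metrics has tolerance at most $3/d$ once $\pi$ is small enough in terms of $d$ and $k$. Letting $d\to\infty$ completes the proof. \qed

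\end{document}
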